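# Sharp Error Rates for Rare Event Sampling with Moment-matching Diffusion Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be conditioned on a tail event by replacing its denoising posterior with the Gaussian of the same mean and variance. The likelihood ratio of the unguided and guided models then estimates the probability of the event. We determine how this method behaves on $E=\{x_1>y\}$ as $y\to\infty$, with exact scores and exact integration. For a finite mixture of unit Gaussians, the estimate is either exact or has the wrong exponential rate. For two components, its logarithm is off by order $y^{6/(2+\sin^2\omega)}$, where $\omega<\pi/2$ is the angle between the line of centers and the $x_1$-axis. The true value of $|\log p(E)|$ is only about $y^2/2$. For log-densities of Hölder smoothness $\alpha\in(1,3]$, the sharp worst-case error is $y^{2\alpha/(\alpha-1)}$ in every dimension. At Lipschitz smoothness, guidance can make the event rarer: for a strongly log-concave prior arbitrarily close to a Gaussian, the guided sampler reaches it with probability at most $e^{-cy^3}$. The cause is the gradient of the posterior variance. In one dimension, removing that gradient makes the relative error tend to zero.

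## 1 Introduction

Generative surrogates of physical systems are often queried about events too rare to find by direct sampling. Finzi et al. (2023) proposed answering such queries without retraining. They estimate the conditional probability of the event from Tweedie's mean and covariance, and add its log-gradient to the score. They then recover $p(E)$ from the likelihoods of the guided and unguided probability flow ODEs. They prove that the Gaussian approximation becomes exact as the noise vanishes. Their probability estimates are nevertheless miscalibrated, which they tentatively attribute to numerical error.

For tail sampling, the relevant limit is that of a rarer and rarer event. We ask two questions about it. First, *without numerical error, does the method find the right exponential order of $p(E)$?* Second, *does guidance at least make the event more frequent?*

The answer to the first is no for every one-dimensional mixture of two or more distinct unit Gaussians, however close their centers. We identify exactly which mixtures fail in higher dimensions, and give matching upper and lower bounds for two components and for Hölder classes.

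The answer to the second changes at Lipschitz regularity. Above it, the sample lands in the event almost surely. At it, the guided sampler can do worse than the unguided one by more than any power of $p(E)$.

## 2 Related Work

**Moment-matching guidance.** Boys et al. (2023) and Rozet et al. (2024) use Tweedie's covariance for inverse problems. They treat it as constant when differentiating, to save computation or on the assumption that its derivative is negligible. The closest guarantee is Theorem 1 of Boys et al. It bounds the total variation error of their sampler for a Gaussian prior multiplied by $e^f$, with $f$ and $\nabla f$ bounded, and its constant depends on the measurement. We show that on this same class the omitted derivative can dominate the dynamics.

**Failures of guidance.** Chidambaram et al. (2024) analyze large guidance weights on mixtures. Xu et al. (2026) prove a lower bound for plug-in guidance on separated components. Burns and Fridovich-Keil (2026) observe hallucinations under Gaussian approximations with the true score. We know of no earlier error rates for moment matching in terms of the rarity of the event.

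**Event likelihoods.** Manshausen et al. (2026) use guided ODE likelihood ratios in a climate emulator. Subedi et al. (2026) measure the discretization bias of that approach and give a sequential Monte Carlo alternative. Our errors persist without discretization. In classical rare event simulation, Glasserman and Wang (1997) showed that plausible importance samplers can be worse than direct sampling.

**Techniques.** Our coordinates are those of Föllmer (1985). The weight identity in Lemma 2 is a standard one (Vaikuntanathan and Jarzynski, 2008; Skreta et al., 2025). The trapping we find resembles pinning in oscillating energy landscapes (Abeyaratne et al., 1996).

## 3 Diffusion Model for Priors with Gaussian Tails

**Priors.** Write $p=\varphi e^f$, where $\varphi$ is the standard normal density on $\mathbb R^d$. For $\alpha\in[1,3]$, we say $p\in\mathcal P_\alpha$ if $f$ is Lipschitz and, in addition:

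- for $1<\alpha\le2$, $\nabla f$ is $(\alpha-1)$-Hölder;
- for $2<\alpha\le3$, $\nabla^2f$ is bounded and $(\alpha-2)$-Hölder.

Every finite mixture of unit Gaussians is in $\mathcal P_3$. For all these priors, $\log p(E)=-y^2/2+O(y)$. Throughout, $y$ is large, and constants $c,C>0$ may depend on $p$ but not on $y$, time, position or the sampler's noise.

**Background.** Let $x_\sigma$ be a sample $x\sim p$ with $\mathcal N(0,\sigma^2I)$ noise added. We use the variables
$$t=\frac1{1+\sigma^2},\qquad \eta=\sqrt{1-t},\qquad a=t\,x_\sigma ,$$
so generation runs from $t=0$ to $t=1$. Put $F(t,a)=\log\int e^{f(a+\eta\zeta)}\varphi(\zeta)\,d\zeta$. Then $a$ has density $\mathcal N(a;0,tI)e^{F}$. By Tweedie's formulas, the posterior mean and variance of $x_1$ are
$$m=a_1+\eta^2\partial_1F,\qquad v=\eta^2A,\qquad A=1+\eta^2\partial_1^2F .$$

## 4 Conditioning on a Tail Event

### 4.1 Inequality Constraints

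Let $\delta=y-m$ and $z=-\delta/\sqrt v$. Moment matching approximates the posterior probability of $E$ by $\Phi(z)$, with $\Phi$ the normal CDF. Set $V=-\log\Phi(z)$ and $G=V-F$. In our variables, the guided reverse SDE and probability flow ODE of Finzi et al., started at $\sigma=\infty$, are
$$da=-\nabla G\,dt+dW,\qquad a(0)=0, \tag{SDE}$$
$$\dot a=\frac a{2t}-\frac12\nabla G,\qquad \lim_{t\to0}\frac{a}{\sqrt t}=\xi\sim\mathcal N(0,I). \tag{ODE}$$
For the ODE we also use $w=a/\sqrt t$, which solves the regular equation $dw/d\sqrt t=-\nabla G$. The output is $X=\lim_{t\to1}a(t)$, and $q$ is its law.

### 4.2 Likelihoods of Events

One sample gives the estimate $\hat p=p(X)\mathbf 1_E(X)/q(X)$, understood as a Radon–Nikodym derivative. The direct estimator of Finzi et al. averages $\log\hat p$, and their importance sampler averages $\hat p$. We have
$$\mathbb E\log\hat p=\log p(E)-\mathcal D(y),\qquad \mathcal D(y)=\mathrm{KL}\big(q\,\|\,p(\cdot\mid E)\big).$$
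So $\mathcal D$ is both the sampling error and the bias of the estimated log-probability.

### 4.3 The Variance Gradient

With $\lambda=\Phi'(z)/\Phi(z)$, the guidance is
$$-\nabla V=\frac{\lambda}{\sqrt v}\Big(\nabla m+\frac{\delta}{2A}\nabla A\Big). \tag{1}$$
The first term moves the predicted mean toward the threshold. The second seeks states of high variance, and it is multiplied by the distance to the threshold.

Informally, the second term has relative size $\delta\eta^{\alpha-1}$, so it can hold the sample in place until $\eta\approx y^{-1/(\alpha-1)}$. By then $V\approx y^2/\eta^2$. The ODE needs on the order of $V$ halvings of the noise to recover, and the sample ends within $e^{-cV}$ of the threshold. A true conditional sample overshoots by about $1/y$.

## 5 Results

### 5.1 Gaussian Mixtures

**Theorem 1.** *Let $p=\sum_i\theta_i\mathcal N(b_i,I)$ be a finite mixture on $\mathbb R^d$ with all $\theta_i>0$, and sample with the ODE.*

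*(a) If all centers have the same first coordinate, then $\mathcal D(y)=0$.*

*(b) Otherwise, let $\omega\in[0,\pi/2)$ be the largest angle between the $x_1$-axis and a line through two centers with different first coordinates. Then*
$$\liminf_{y\to\infty}\frac{\mathcal D(y)}{|\log p(E)|}\ge\cot^2\omega .$$

*(c) If, in case (b), there are two components or $\omega=0$, then*
$$\mathcal D(y)\asymp y^{6/(2+\sin^2\omega)} .$$
*In particular $\mathcal D(y)\asymp y^3$ for every nontrivial mixture on the line.*

**Proof:** See Appendix E.

The exponents depend on neither the weights nor the separation of the centers. The lower bounds also hold for $\log(p(E)/\hat p)$ with probability tending to one, so they describe typical samples (see the end of Appendix C).

### 5.2 Hölder Priors

**Theorem 2.** *Let $d\ge1$, $1<\alpha\le3$ and $\gamma=2\alpha/(\alpha-1)$.*

*(a) For every $p\in\mathcal P_\alpha$, both samplers converge almost surely to a point of $E$, and $\mathcal D(y)\le Cy^\gamma$.*

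*(b) For every $\varepsilon>0$, there is $p\in\mathcal P_\alpha$ with $|f|+|\nabla f|\le\varepsilon$ for which the ODE has $\mathcal D(y)\ge cy^\gamma$.*

**Proof:** See Appendices B and D.

By Theorem 1(c), further smoothness cannot lower the exponent below $3$.

### 5.3 Lipschitz Priors

The exponent $\gamma$ diverges as $\alpha\downarrow1$. At the endpoint, the sample need never be released.

**Theorem 3.** *For every $\varepsilon>0$, there is a strongly log-concave $p\in\mathcal P_1$ on $\mathbb R$ with $|f|+|f'|\le\varepsilon$ such that both samplers satisfy*
$$\mathbb P\Big(\sup_{t<1}a(t)\ge y/2\Big)\le e^{-cy^3}.$$

**Proof:** See Appendix D.

Unguided sampling finds the event in about $e^{y^2/2}$ draws. Guided sampling needs at least $e^{cy^3}$.

### 5.4 Freezing the Variance

**Theorem 4.** *Let $d=1$ and $p\in\mathcal P_1$. Run the ODE with the term containing $\nabla A$ deleted from (1). As $y\to\infty$, $\hat p/p(E)\to1$ uniformly for $\xi$ in bounded sets. Hence the total variation distance between $q$ and $p(\cdot\mid E)$ tends to zero.*

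**Proof:** See Appendix F.

This covers every one-dimensional prior in Theorems 1–3.

## 6 Conclusion

Exactness at small noise does not make moment matching accurate in the tails. The derivative of Tweedie's variance produces errors that can exceed $|\log p(E)|$ by any power of $y$, at rates fixed by the smoothness and geometry of the prior. Dropping this derivative is usually presented as an approximation. In one dimension, it is what makes the tail sampler asymptotically exact. Limitations are listed in Appendix G.

## Appendix A. Derivatives of Tweedie's Moments

Given $a$, write the clean sample as $a+\eta Z$. The density of $Z$ is proportional to $\varphi(\zeta)e^{f(a+\eta\zeta)-f(a)}$, so it lies between $\varphi(\zeta)e^{\pm C(1+|\zeta|)}$. Thus $Z$ has uniformly bounded moments, and $c\le A=\operatorname{Var}Z_1\le C$.

We have $\nabla F=\mathbb E[\nabla f(a+\eta Z)]$. The posterior is an exponential family with parameter $a/\eta^2$, so further derivatives are joint cumulants:
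$$\nabla^kF=\eta^{1-k}\operatorname{cum}\big(\nabla f(a+\eta Z),Z,\dots,Z\big),\qquad \operatorname{cum}_k(Z)=\eta^k\nabla^kF\quad(k\ge3). \tag{2}$$
The first identity holds for all $k\ge1$, with $k-1$ copies of $Z$. For $k\ge2$ we may subtract a constant from $\nabla f$, which gives $|\nabla^kF|\le C\eta^{\min(\alpha,2)-k}$. For $\alpha>2$ and $k\ge3$, also split off $\eta\nabla^2f(a)Z$. By the second identity it contributes $O(\eta^{4-k})$, and the remainder contributes $O(\eta^{\alpha-k})$. Hence $|\nabla F|\le C$, $|\nabla^2F|\le C/\eta$, and
$$A=1+O(\eta),\quad \nabla m=e_1+O(\eta),\quad |\nabla A|+|\nabla^2m|\le C\eta^{\alpha-1},\quad |\nabla^2A|\le C\eta^{\alpha-2}. \tag{3}$$

The functions $e^F$, $me^F$ and $(v+m^2)e^F$ solve the backward heat equation. With $\mathcal L=\partial_t+\nabla F\cdot\nabla+\frac12\Delta$, this means
$$\partial_tF+\tfrac12\Delta F+\tfrac12|\nabla F|^2=0,\qquad \mathcal Lm=0,\qquad \mathcal Lv=-|\nabla m|^2. \tag{4}$$
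Together with (3), these give $|\partial_tm|\le C$ and $|\partial_tF|+|\partial_tA|\le C/\eta$.

We use the standard Mills ratio facts:

- $\lambda>z_-:=\max(-z,0)$ and $\lambda'<0$;
- $z+\lambda\le\min(1,1/|z|)$ for $z<0$, and $\lambda\le e^{-z^2/2}$ for $z\ge0$;
- $z_-^2/2\le V\le z_-^2/2+C\log(2+z_-)$.

Differentiating $z=(m-y)/(\eta\sqrt A)$ now yields
$$|\nabla V|+\lambda|\Delta z|\le C(1+V)/\eta,\qquad |\partial_tV|+|\partial_tG|\le C(1+V)/\eta^2. \tag{5}$$

The exact posterior probability of $E$ is annihilated by $\mathcal L$. We measure the defect of the approximation by $\Gamma=-\mathcal L\Phi(z)/\Phi(z)=\lambda(\frac z2|\nabla z|^2-\mathcal Lz)$. By (4),
$$\nabla z=\frac{\nabla m}{\sqrt v}-\frac{z\nabla v}{2v},\qquad \mathcal Lz=\frac{z|\nabla m|^2}{2v}+\frac{3z|\nabla v|^2}{8v^2}-\frac{\nabla m\cdot\nabla v}{2v^{3/2}} .$$
The terms in $|\nabla m|^2$ cancel, leaving
$$\Gamma=\lambda\Big[(z^3-3z)\frac{|\nabla v|^2}{8v^2}-(z^2-1)\frac{\nabla m\cdot\nabla v}{2v^{3/2}}\Big]. \tag{6}$$
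With $\rho=(1+z_-)\eta^\alpha$, we obtain
$$|\Gamma|\le C(1+V)\frac{\rho+\rho^2}{\eta^2},\qquad \Gamma\le(V+C)\Big(\frac1{\eta^2}+\frac C\eta\Big). \tag{7}$$
The first bound follows from (3), and it implies the second when $z\ge-2$. When $z<-2$, maximizing (6) over $\nabla v$ gives
$$\Gamma\le\frac{\lambda(z^2-1)^2}{2|z|(z^2-3)}\cdot\frac{|\nabla m|^2}v\le\Big(\frac{z^2}2+C\Big)\frac{1+C\eta}{\eta^2}.$$

## Appendix B. Upper Bounds on the Sampling Error

By (4), $\Gamma=\partial_tG+\frac12\Delta G-\frac12|\nabla G|^2$. Along the ODE, the energy $\mathcal E=G+|w|^2/2$ therefore satisfies
$$\dot{\mathcal E}=\partial_tG-\tfrac12|\nabla G|^2=\Gamma-\tfrac12\Delta G. \tag{8}$$
Since $-\Delta V=\lambda'|\nabla z|^2+\lambda\Delta z$, (5) gives $\dot{\mathcal E}\le\Gamma+C(1+V)/\eta$. Since $|F|\le C(1+|w|)$, we have $V+|w|^2/4\le\mathcal E+C$. For the ODE, set $R^2=y^2+|\xi|^2$.

Along the SDE, Itô's formula gives
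$$dV=\Gamma\,dt+dM-\tfrac12d\langle M\rangle,\qquad dM=\nabla V\cdot dW. \tag{9}$$
The variable $M^*=\sup(M-\frac12\langle M\rangle)$ satisfies $\mathbb P(M^*>k)\le e^{-k}$, by the exponential supermartingale inequality. For the SDE, set $R^2=y^2+M^*$.

In both cases, define
$$U(t)=C_0R^2+\int_0^t\big(\Gamma_++C_0(1+V)/\eta\big)\,dt'.$$
For $C_0$ large we have $V+C\le U$, with $C$ as in (7). For the ODE, also $|w|^2\le4U$.

**Lemma 1.** *Let $t_*<1$ and $\eta_*=\sqrt{1-t_*}$.*

*(i) For $\alpha\ge1$ and $t\ge t_*$, $U(t)\le CU(t_*)\eta_*^2/\eta^2$. In particular $U\le CR^2/\eta^2$.*

*(ii) If $\alpha>1$ and $U(t_*)\le K\eta_*^{-2\alpha}$, then $U(1)\le C_KU(t_*)$.*

*Proof.* The second bound in (7) gives $\dot U\le U(\eta^{-2}+C/\eta)$. As $\int_0^1dt/\eta=2$, this proves (i), and with (5) it excludes explosion before $t=1$.

Under the hypothesis of (ii), part (i) gives $\rho\le C\sqrt U\eta^\alpha\le C\sqrt K(\eta/\eta_*)^{\alpha-1}$. The first bound in (7) then shows that $\dot U/U$ has integral at most $C_K$ over $[t_*,1)$. ∎

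For $\alpha>1$, take $\eta_*=R^{-1/(\alpha-1)}$ to get
$$U(1)\le CR^\gamma. \tag{10}$$
By (5), $|\nabla G|$ is then integrable along the path, so $X$ exists.

**Lemma 2.** *For $\alpha>1$,*
$$\mathcal D\le\log p(E)+V(0,0)+\mathbb E\int_0^1\Gamma_+\,dt\le\mathbb E\,U(1).$$

*Proof.* Let $q_t$ be the law of $a(t)$, and let $\tilde p_t=\mathcal N(\cdot\,;0,tI)e^{-G}$. Along the ODE, the change of variables formula and (8) give
$$\frac d{dt}\log\frac{q_t}{\tilde p_t}(a(t))=\tfrac12\Delta G+\dot{\mathcal E}=\Gamma ,$$
with initial value $V(0,0)$.

For the SDE, Girsanov's theorem and (9) show that $V(0,0)+\int_0^t\Gamma$ is the log-density of the guided path law relative to the unguided one weighted by $e^{-V(t,a(t))}$. The latter has time-$t$ marginal $\tilde p_t$. Thus in both cases, using data processing for the SDE,
$$\mathrm{KL}\Big(q_t\,\Big\|\,\frac{\tilde p_t}{\int\tilde p_t}\Big)\le\log\int\tilde p_t+V(0,0)+\mathbb E\int_0^t\Gamma_+ .$$
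As $t\to1$, $\tilde p_t\to p\mathbf 1_E$ in $L^1$ by dominated convergence, and $q_t\to q$ weakly. Lower semicontinuity of relative entropy finishes the proof. ∎

Lemma 2 and (10) prove Theorem 2(a), since $\mathcal D<\infty$ forces $q(E)=1$.

## Appendix C. Collapse onto the Threshold

**Lemma 3.** *Run the ODE with $\alpha>1$ and $|\xi|\le y$, and let $S=y^2+\sup_tV$.*

*(i) $|w|\le C\sqrt S$ at all times, and $|X-w(t)|\le C\sqrt{S\eta}$ for $t\ge1/2$.*

*(ii) There are $L_0,c_0>0$ such that $S\ge L_0y^2$ implies $X_1\le y+e^{-c_0S}$.*

*Proof.* (i) By (5), (8) and $\mathcal E\ge-C$,
$$\frac d{dt}(\eta\mathcal E)\le\frac{CS}\eta-\frac\eta2|\nabla G|^2 .$$
Hence $\int_0^1\eta|\nabla G|^2dt\le CS$. Cauchy–Schwarz gives $\int_t^1|\nabla G|\le C\sqrt{S\eta}$, which is the second claim. The first follows because $|w|\le Cy$ on $[0,1/2]$ by Lemma 1(i).

(ii) Choose $t_1$ with $V\ge S/3$. Then $z(t_1)\le-\sqrt{S/2}$, and Lemma 1(i) gives $\eta_1^2\le C/L_0$. We take $L_0$ large, so $t_1\ge1/2$.

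As long as $z\le-\sqrt{S/8}$, consider
$$Y=\log(|z|A)=\log\delta+\tfrac12\log A-\log\eta .$$
Put $u_m=\nabla m/\delta$, $u_A=\nabla A/(2A)$ and $\mu=a/(2t)+\nabla F/2$. Then $\nabla Y=u_A-u_m$, while $\dot a=\mu+\frac12\lambda|z|(u_A+u_m)$. Therefore
$$\dot Y=\partial_tY+\mu\cdot(u_A-u_m)+\tfrac12\lambda|z|\big(|u_A|^2-|u_m|^2\big).$$
By Appendix A,
$$\partial_tY=\frac1{2\eta^2}+O(1/\eta),\qquad z^2\le\lambda|z|\le z^2+1,\qquad z^2|u_m|^2=\frac1{\eta^2}+O(1/\eta).$$
By (i), $|\mu|\le C|z|$. So $|\mu\cdot u_m|\le C/\eta$ and $\mu\cdot u_A+\frac12z^2|u_A|^2\ge-C$. The two terms $1/(2\eta^2)$ cancel, and
$$\dot Y\ge-\frac C\eta-\frac C{S\eta^2}.$$

Since $\log A=O(\eta)$, the decrease of $\log|z|$ after $t_1$ is at most $C\eta_1+CS^{-1}\log(\eta_1/\eta)$. For large $L_0$ and small $c$, this is less than $\log2$ until $\eta=\eta_2:=\eta_1e^{-cS}$. So $z$ is still negative at that time, and $w_1\le y+Cy\eta_2^2$. By (i), $X_1\le y+Cy\eta_2^2+C\sqrt{S\eta_2}\le y+e^{-c_0S}$. ∎

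To turn this into a lower bound, we use the data processing inequality: for any set $N$,
$$\mathcal D\ge q(N)\log\frac{p(E)}{p(N\cap E)}-\log2. \tag{11}$$
The density of $x_1$ is bounded, so $N=\{x_1\le y+e^{-c_0S_0}\}$ has $p(N\cap E)\le Ce^{-c_0S_0}$. Thus, for deterministic $S_0$ with $S_0/y^2\to\infty$,
$$\mathbb P(S\ge S_0)\to1\quad\Longrightarrow\quad\mathcal D\ge cS_0. \tag{12}$$

Also $\mathbb E[\hat p\,\mathbf 1_N(X)]\le p(N\cap E)$. Whenever $q(N)\to1$, Markov's inequality gives $\hat p\le y\,p(N\cap E)$ with probability tending to one. This is the statement about typical samples in Section 5.1.

## Appendix D. Construction of the Extremal Priors

It suffices to take $d=1$. If $f$ depends only on $x_1$, the other coordinates are sampled exactly and independently.

Let $f=\varepsilon g+\text{const}$, where the normalizing constant is $O(\varepsilon)$ and
$$g(x)=\begin{cases}\sum_{k\ge1}k^{-2}\cos kx,&\alpha=1,\\ \sum_{k\ge1}k^{-1-\alpha}\sin kx,&1<\alpha<3,\\ \sin x,&\alpha=3.\end{cases}$$
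The first series is Lipschitz and piecewise quadratic. Its second derivative is $\frac12$ minus a point mass $\pi$ at each point of $2\pi\mathbb Z$. This shows $p\in\mathcal P_\alpha$ for $\alpha=1,2$, and strong log-concavity for $\alpha=1$ and $\varepsilon<2$. Noninteger $\alpha$ follow from $\sum_kk^{-1-b}\min(2,kh)\le Ch^b$ for $0<b<1$.

**Barriers.** Let $g_\eta=g*\mathcal N(0,\eta^2)$. The density of $Z$ is $\varphi(\zeta)(1+O(\varepsilon e^{C|\zeta|}))$. Make the Taylor subtractions of Appendix A in (2), and replace this density by $\varphi$. The linear term split off for $\alpha>2$ contributes $O(\varepsilon^2\eta)$. We get, uniformly for small $\varepsilon$,
$$F'''=\varepsilon g_\eta'''+O(\varepsilon^2\eta^{\alpha-3}).$$

For $\alpha>1$, let barrier $j$ be the point $2\pi j$. There
$$g_\eta'''=-\sum_kk^{2-\alpha}e^{-k^2\eta^2/2}\le-c\eta^{\alpha-3},$$
with only the term $k=1$ present when $\alpha=3$.

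For $\alpha=1$, let barrier $j$ be the interval where $\zeta_j:=(a-2\pi j)/\eta\in[-2,-1]$. Here $\eta^2g_\eta'''=\pi\sum_i\zeta_i\varphi(\zeta_i)$. The term $i=j$ is below $-0.1$. The positive $\zeta_i$ are at least $2\pi-2$ and at least $2\pi$ apart, so their terms total less than $0.001$.

Fix a small $\varepsilon$. In every case $A'\le-c\eta^{\alpha-1}$ on the barriers. If $a\le y/2$, then $\delta\ge y/3$ and $\lambda/\sqrt v\ge\delta/v\ge cy/\eta^2$. So by (1), for a large constant $K$,
$$-G'\le-cy^2\eta^{\alpha-3}\quad\text{on barriers below }y/2,\text{ as long as }y\eta^{\alpha-1}\ge K. \tag{13}$$

**The ODE.** Fix a large $L$, then a small $c_1$, and assume $|\xi|\le c_1y^{3/2}$. For $t\le L/y$, Lemma 1(i) gives $|a|\le CR\sqrt{L/y}\le y/4$.

Choose $j$ with $y/4+2<2\pi j<y/2$. The right endpoint of barrier $j$ is nondecreasing in time. At that endpoint, for $t\ge L/y$, (13) gives $\dot a\le y^2/(4L)-cy^2<0$. So $a<2\pi j$ as long as $y\eta^{\alpha-1}\ge K$.

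For $\alpha>1$, at the last such time $V\ge cy^2/\eta^2\ge cy^\gamma$. Now (12) proves Theorem 2(b). For $\alpha=1$ the condition holds at all times. Since $\mathbb P(|\xi|>c_1y^{3/2})\le e^{-cy^3}$, Theorem 3 follows for the ODE.

**The SDE.** Let $\alpha=1$, and let $T_j$ be the first time at which $\zeta_j=-1$. Fix $2\le j<y/(4\pi)$. At time $T_{j-1}$ we have $\zeta_j<-2$. In the time $s=\log\eta^{-2}$,
$$d\zeta_j=(\zeta_j/2-\eta G')\,ds+d\tilde W$$
for a Brownian motion $\tilde W$. By (13), the drift on $[-2,-1]$ is at most $-b(s)$, where $b(s)=cy^2e^{s/2}$. Crossing the barrier therefore requires times $s<s'$, after $T_{j-1}$, with
$$\tilde W(s')-\tilde W(s)\ge1+\int_s^{s'}b. \tag{14}$$

Split the time after $T_{j-1}$ into consecutive cells, on each of which $\int b=1/4$. If $\tilde W$ oscillates by at most $1/4$ on every cell, its increment is at most $1/2+\int_s^{s'}b$, and (14) fails.

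Since $b'=b/2$, the function $b$ grows by $1/8$ per cell. Cell $k\ge0$ thus has length at most $C/(y^2+k)$. By the reflection principle, the conditional probability of (14) is at most $\sum_kCe^{-c(y^2+k)}\le e^{-cy^2}$. Multiplying over $j$ with the strong Markov property gives $e^{-cy^3}$, which completes the proof of Theorem 3. ∎

## Appendix E. Gaussian Mixtures

Here $F=\log\sum_i\theta_ie^{b_i\cdot a-t|b_i|^2/2}$. Let $r_i$ be the terms of this sum, normalized to total one. Then $m=a_1+\eta^2J$ and $A=1+\eta^2B$, where
$$J=\sum_ir_ib_{i1},\qquad B=\sum_ir_i(b_{i1}-J)^2=\tfrac12\sum_{i,j}r_ir_j(b_{i1}-b_{j1})^2 .$$

In case (a), $B=0$. So $\Gamma=0$ by (6), $V(0,0)=-\log p(E)$, and Lemma 2 gives $\mathcal D=0$. From now on $B>0$, and we assume $|\xi|\le\sqrt y$, which has probability tending to one.

### E.1 Geometry of the Variance

We have
$$\nabla r_i=\sum_jr_ir_j(b_i-b_j),\qquad a\cdot(b_i-b_j)=\log(r_i/r_j)+O(1).$$
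Hence $\nabla J$ and $\nabla B$ lie in the span of the differences $b_i-b_j$. They are bounded, as are $a\cdot\nabla J$, $a\cdot\nabla B$ and $\partial_tB$.

If $B\ge\beta>0$, some pair with $b_{i1}\ne b_{j1}$ has $r_ir_j\ge c\beta$. For that pair,
$$|a\cdot(b_i-b_j)|\le C_\beta,\qquad\text{and hence}\qquad a_1\le|a|\sin\omega+C_\beta. \tag{15}$$

**Lemma 4.** *There is $\beta_0>0$ such that $B\le\beta_0$ implies $|\nabla B|\ge cB$.*

*Proof.* Let $\tilde r_i=r_i(b_{i1}-J)^2/B$. This is a probability vector, and $\nabla B/B=\sum_i(\tilde r_i-r_i)b_i$. If the claim fails, there is a sequence of points $(t,a)$ along which $B\to0$, $r\to r^*$ and $\tilde r\to\tilde r^*$, with $\sum_i(\tilde r_i^*-r_i^*)b_i=0$.

The support of $r^*$ consists of centers with one common first coordinate $b^*$. Let $\tau\to0$ be the total weight $r$ gives to centers with other first coordinates. Then $J-b^*=O(\tau)$ and $B\ge c\tau$, so $\tilde r^*$ is supported on those other centers.

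It follows that $\sum_i(\tilde r_i^*-r_i^*)\log r_i\to-\infty$. But the terms involving $a$ and $F$ cancel in this sum, so it is bounded. This is a contradiction. ∎

**Lemma 5.** *There are $t_0,\beta,K>0$ such that, along the ODE, $B>\beta$ and $\delta\ge y/2$ on $[0,t_0]$. Afterwards $B\ge\beta$ for as long as*
$$\delta\eta^2\ge K\qquad\text{and}\qquad\delta^2\eta\ge Ky. \tag{16}$$

*Proof.* Let $B_0=B(0,0)$. On $[0,1/2]$, Lemma 1(i), (5) and (8) give $|a|\le Cy\sqrt t$ and $\dot{\mathcal E}\le Cy^2$. So $\delta\ge y(1-C\sqrt t)-C$, and for small $t$,
$$\frac{\delta^2}{2(1+B)}\le V\le\frac{y^2}{2(1+B_0)}+Cty^2+Cy .$$
For small $t_0$ this gives $\delta\ge y/2$ and $B>B_0/2$ on $[0,t_0]$. Take $\beta=\min(\beta_0,B_0/2)$.

Suppose that $B=\beta$ at a later time when (16) holds. By (1), Lemma 4 and $|w|\le Cy/\eta$,
$$\frac{dB}{dt}\ge-\frac{Cy}\eta+\frac\lambda{2\sqrt v}(c\delta\eta^2-C)\ge-\frac{Cy}\eta+c\delta^2>0$$
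for large $K$. So $B$ cannot fall below $\beta$. ∎

### E.2 The General Lower Bound

Fix $\varepsilon\in(0,1/4)$. Let $T>t_0$ be the first time at which $\delta=\varepsilon y$ or $\varepsilon y\eta^2=K$. For large $y$, (16) holds up to $T$, and therefore so does (15).

If $\omega=0$, then $a_1\le C$ up to $T$. So $T$ is given by the second condition, and $V(T)\ge cy^3$. By (12) and Theorem 2(a), $\mathcal D\asymp y^3$. This proves (b) and (c) for $\omega=0$.

Now let $\omega>0$. Fix a small $\nu>0$, and $L\ge L_0$ with $c_0L\ge1/(2\sin^2\omega)$. We claim that
$$X\in N:=\{x_1\le y+e^{-c_0Ly^2}\}\cup\{|x|\ge(1/\sin\omega-3\nu)y\}.$$
If $S\ge Ly^2$, this is Lemma 3(ii). So assume $S<Ly^2$. Then $\delta(T)=\varepsilon y$, since otherwise $V(T)\ge c_\varepsilon y^3$. By (15),
$$|w(T)|\ge|a(T)|\ge\frac{(1-\varepsilon)y-C}{\sin\omega}.$$

By Lemma 3(i), there is $t_2<1$, independent of $\varepsilon$ and $y$, such that $|X-w(t)|\le\nu y$ for $t\ge t_2$. It remains to bound the motion on $[T,t_2]$ when $T<t_2$.

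While $\delta\le y/2$, we have $a\cdot\nabla m=a_1+O(1)>0$. Since $a\cdot\nabla A$ is bounded, (1) gives $a\cdot\nabla V\le C(1+V)$. Hence, with constants independent of $\varepsilon$,
$$\dot V=\partial_tV+\frac{a\cdot\nabla V}{2t}+\tfrac12\nabla F\cdot\nabla V-\tfrac12|\nabla V|^2\le C(1+V)-\tfrac14|\nabla V|^2 .$$
As $V(T)\le C\varepsilon^2y^2$, Grönwall's inequality gives $V(t)+\int_T^t|\nabla V|^2\le C\varepsilon^2y^2$. For small $\varepsilon$, this keeps $\delta<y/2$ up to $t_2$, and it gives $|w(t_2)-w(T)|\le C\varepsilon y\le\nu y$. The claim follows.

Finally, $p(N\cap E)\le\exp\big(-(1/\sin\omega-3\nu)^2y^2/2+Cy\big)$. Apply (11) and let $\nu\to0$ to obtain (b).

### E.3 Two Components

Let $\kappa=\sin^2\omega\in(0,1)$, and let $u$ be the projection of $e_1$ orthogonal to $b_1-b_2$. Then $u\cdot\nabla m=\kappa$ and $u\cdot\nabla A=0$. Set $\Theta=y\sqrt t-u\cdot w$.

While $B\ge\beta$ and $\delta>0$, (15) gives $a_1=u\cdot a+O(1)$, and $\lambda/\sqrt v=\delta/v+O(1/\eta)$. Therefore
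$$\delta=\eta^2y+\sqrt t\,\Theta+O(1),\qquad \dot\Theta=\frac{y(1-\kappa/A)}{2\sqrt t}-\frac{\kappa\,\Theta}{2\eta^2A}+O\Big(\frac1{\eta^2\sqrt t}\Big).$$
Since $1/(\eta^2A)=\eta^{-2}+O(1)$, the integrating factor is of order $\eta^{-\kappa}$. Also $1-\kappa\le1-\kappa/A\le1$ and $|\Theta(0)|\le\sqrt y$. So $\Theta$ is a nonnegative quantity of order $y\sqrt t\,\eta^\kappa$, plus an error $O(\sqrt y\,\eta^\kappa+1)$. Thus, when $y\eta^\kappa$ is large,
$$\delta\asymp y\eta^\kappa,\qquad V\asymp y^2\eta^{2\kappa-2}. \tag{17}$$

Define $\eta_*$ by $y\eta_*^{2+\kappa}=K'$, with $K'$ a large constant. For $\eta\ge\eta_*$, (17) implies (16) with strict inequalities. By Lemma 5 and continuity, (17) holds all the way to $\eta_*$. At that time
$$V\asymp\eta_*^{-6}\asymp y^{6/(2+\kappa)}.$$
The exponent exceeds $2$, so (12) gives the lower bound in (c).

For the upper bound, integrate $\dot U\le C(1+V)/\eta^2$ using (17). This gives $U\le C\eta_*^{-6}$ at $\eta_*$. Lemma 1(ii) with $\alpha=3$ then gives $U(1)\le Cy^{6/(2+\kappa)}$. By (10), the event $|\xi|>\sqrt y$ contributes $o(1)$ to $\mathbb E\,U(1)$. Lemma 2 completes the proof of Theorem 1. ∎

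## Appendix F. Convergence with the Variance Frozen

Let $\psi(z)=z+\lambda(z)>0$. In the original variable $x_\sigma=a/t$, the modified ODE is
$$\frac{dx_\sigma}{d\log(1/\sigma)}=y+\sqrt v\,\psi(z)-x_\sigma .$$
Put $s=1/(y\sigma)$ and $\chi=(x_\sigma-y)/\sigma$. Then $\eta^2=1/(1+y^2s^2)$, $\chi(0)=\xi$, and
$$\frac{d\chi}{ds}=H_y:=y\eta\sqrt A\,\psi(z),\qquad z=\frac{\eta(ys\chi-y+F')}{\sqrt A}.$$
As $\chi$ increases, $z\ge-C(y+|\xi|)$. So $\lambda$ is bounded along each path, and $X$ exists. Using $m'=A$,
$$\partial_\chi H_y=y^2s\eta^2\big[A\psi'+(\sqrt v)'(\psi-z\psi')\big],\qquad(\sqrt v)'=O(\eta).$$

**Bounded $s$.** For $z<0$, the Mills ratio expansion gives $\psi\le1/|z|$ and $0<\psi'\le C/z^2$. If $s|\chi|\le1/2$, then $z\le-c\eta y$, so $H_y\le C$ and $|\partial_\chi H_y|\le C(1+s)$. On $s>0$, $H_y$ and $\partial_\chi H_y$ converge locally uniformly to $H=\psi(\chi-1/s)/s$ and $\partial_\chi H$. By Grönwall's inequality, $\chi$ and $\partial_\xi\chi$ converge to their counterparts for $d\chi^*/ds=H$, uniformly for bounded $s$ and $\xi$.

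The function $H$ is the posterior mean of a unit exponential variable observed as $\chi/s$ with noise level $1/s$. The limiting equation is thus the exact probability flow of that law, and it preserves quantiles. As $s\to\infty$,
$$\chi^*/s\to\ell_*:=-\log(1-\Phi(\xi)),\qquad\partial_\xi\chi^*/s\to\varphi(\xi)e^{\ell_*}.$$
The second limit holds because the smoothed exponential density converges locally uniformly on $(0,\infty)$.

**Large $s$.** Let $\ell=\chi/s=y(x_\sigma-y)$. While $s$ is large and $\ell\in[\ell_*/2,2\ell_*]$, we have $z\ge cs$ and $\eta\le1/(ys)$. Uniformly in $y$,
$$s\frac{d\ell}{ds}=-\eta^2\ell-y\eta^2(y-F')+y\sqrt v\,\lambda=O(s^{-2}),$$
$$s\frac d{ds}\log\partial_\xi\ell=s\,\partial_\chi H_y-1=O(s^{-1}).$$
So after a large time $s_1$, both $\ell$ and $\log\partial_\xi\ell$ change by $O(1/s_1)$. In particular $\ell$ stays in that interval. Letting $y\to\infty$ and then $s_1\to\infty$ gives, uniformly for bounded $\xi$,
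$$y(X-y)\to\ell_*,\qquad y\,\partial_\xi X\to\varphi(\xi)e^{\ell_*}.$$

The flow preserves order, so $q(X)=\varphi(\xi)/\partial_\xi X\sim ye^{-\ell_*}$. Since $f$ is Lipschitz,
$$p(y+\ell/y)=p(y)\exp\big(-\ell-\ell^2/(2y^2)+O(\ell/y)\big)\qquad(\ell\ge0).$$
Hence $p(E)\sim p(y)/y$ and $p(X)/p(E)\sim ye^{-\ell_*}$, so $\hat p/p(E)\to1$. The total variation distance equals $\mathbb E(1-\hat p/p(E))_+$, which therefore tends to zero. ∎

## Appendix G. Limitations

**Scope.** We treat one linear inequality and priors with unit Gaussian tails. The lower bounds of Theorems 1 and 2 concern the ODE, with samples drawn from the same flow whose likelihood is evaluated. For three or more components with $\omega>0$, we only place the error between orders $y^2$ and $y^3$. Theorem 4 is proved only in one dimension.

**Relation to the original experiments.** The results are asymptotic. They show that removing numerical error cannot calibrate the estimator in general, but they do not identify the dominant error in the FitzHugh–Nagumo experiment of Finzi et al. We also analyze their guidance formula as displayed, whereas their experiments replace $\Phi(z)$ by a logistic function of $1.6z$. That variant fails in far tails for a simpler reason: for a standard Gaussian prior its guidance is at most $1.6/\eta$, so it moves an SDE sample by at most $3.2$.
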